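# A Strong Stone Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which kernel averages are strongly universally consistent. A kernel average predicts a weighted mean of the observed responses, with weights proportional to an arbitrary nonnegative function $K_n(x,X_i)$. Stone's theorem characterizes convergence in the mean for such estimates, but for almost sure convergence only sufficient conditions were known. We give a necessary and sufficient condition for every $L_p$ error with $1<p<\infty$, under a localization assumption that is needed only for necessity. Stone's domination inequality is replaced by the finiteness of a combinatorial parameter: the size of the largest star formed by the kernels used while the sample size doubles. Stars of a single kernel characterize weak consistency in the same way. The main tool is a maximal inequality for arbitrary kernels that requires no symmetry or geometry.

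**Keywords:** nonparametric regression, universal consistency, local averaging, graphs

## 1 Introduction

We study the almost sure convergence of local averages. Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d., where $X$ has an unknown law $\mu$ on a domain $\mathcal X$ and $Y$ is real. The learner fixes nonnegative kernels $K_1,K_2,\dots$ and estimates $m(x)=\mathbb E[Y\mid X=x]$ by
$$m_n(x)=\sum_{i=1}^nW_{n,i}(x)Y_i,\qquad W_{n,i}(x)=\frac{K_n(x,X_i)}{\sum_{l\le n}K_n(x,X_l)}.\tag{1}$$
This covers Nadaraya–Watson estimates, histograms, and averages over the neighborhoods of any directed graph. We ask for which kernels the error $\int|m_n-m|^2d\mu$ tends to zero almost surely, for every distribution with $\mathbb EY^2<\infty$. This property is called *strong universal consistency*. It guarantees convergence along the single stream of data that the learner observes.

For convergence in the mean there is a classical answer. Stone (1977) showed that the expected $L_p$ error vanishes for all $p\ge1$, and all responses with a finite $p$-th moment, exactly when three conditions hold. The weights concentrate near the test point, each weight becomes negligible, and
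$$\mathbb E\sum_iW_{n,i}(X)f(X_i)\le C\,\mathbb Ef(X)\qquad\text{for all }f\ge0\text{ and all }n.\tag{2}$$
To our knowledge, no such characterization is known for almost sure convergence. The published results give sufficient conditions, which restrict the kernel or the bandwidths, or modify the estimate.

The difficulty comes from rare, very large responses. Their effect must be controlled at all sample sizes at once, while the kernel keeps changing, and a second moment is too weak for a union bound. Inequality (2) turns out to be the wrong condition for this purpose. Even together with Stone's other conditions it is not sufficient for strong universal consistency, and it is not necessary either.

### 1.1 Main results

We characterize weak and strong universal consistency through two combinatorial parameters. A *star* consists of a center and some leaves, where each leaf gives more weight to the center than to all the other leaves together. The first parameter, $\sigma_1$, is the limiting size of the largest star of a single kernel $K_n$. In the second, $\sigma_2$, each leaf may choose its own kernel among those with $2^k\le n<2^{k+1}$.

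Write (S) for Stone's conditions other than (2). For every localized sequence of kernels (see Section 2) and every $1<p<\infty$, we prove
$$\begin{aligned}\text{weak universal consistency in }L_p&\iff\text{(S) and }\sigma_1<\infty,\\ \text{strong universal consistency in }L_p&\iff\text{(S) and }\sigma_2<\infty.\end{aligned}$$
The implications from right to left hold for all kernels.

It follows that neither property depends on $p$. We also show that weak universal consistency gives almost sure convergence under one extra logarithmic moment. For concrete estimates, both parameters can often be computed in a few lines. Finally, the method yields strong universal consistency of nearest neighbor rules whose number of neighbors depends arbitrarily on the data and on the test point, within the usual range.

The proof first shows that, without large stars, a set of large responses can dominate the leave-one-out predictions of only proportionally many points. This deterministic statement is then turned into an exponential bound that covers a whole block of sample sizes.

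### 1.2 Further related work

Weak universal consistency of kernel estimates is due to Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Devroye and Krzyżak (1989) proved almost sure convergence for bounded responses. For unbounded responses, Devroye et al. (1994) treated $k$ nearest neighbors with $k/\log n\to\infty$, and Györfi (1991) treated a histogram that discards sparsely populated cells; see Györfi et al. (2002, Chapter 23). Walk (2002, 2005) treated kernel estimates with special bandwidth sequences or smooth kernels. The closest work is that of Hansmann, Kohler and Walk (2019), who gave a general sufficient condition for local averages and applied it to kernels and partitions. We use the standard reduction to bounded responses by truncation from this literature.

Bressan et al. (2026) bound the mass of vertices with light neighborhoods in a directed graph by its independence number. We use their bound to verify (S), and the second step of Lemma 8 is a weighted counterpart of it. For centered balls in a metric space, Aldaz (2021) showed that maximal inequalities uniform over all measures are equivalent to a Besicovitch intersection property. Lemma 8 is a result of that kind for arbitrary weighted kernels, which cannot be ordered by radius. Our passage from leave-one-out bounds to tail bounds uses the martingale argument of Aden-Ali et al. (2023). For $\{0,1\}$-valued kernels, our stars are a pointed form of those of Hanneke and Yang (2015).

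## 2 Kernel averages and their stars

We first fix notation. Let $(\mathcal X,\rho)$ be a separable metric space. A *kernel* is a measurable map $K:\mathcal X^2\to[0,\infty)$. Lists of points may contain repetitions. For a list $S$, we write $K(x,S)=\sum_{x'\in S}K(x,x')$, and $S_{-j}$ is $S$ without its $j$-th entry. We set $0/0=0$. Throughout, $1<p<\infty$, and the error of the estimate (1) is
$$L_n=\|m_n-m\|_p^p=\int|m_n-m|^p\,d\mu .$$

**Definition 1 (Universal consistency).** The sequence $(K_n)$ is *weakly universally consistent in $L_p$* if $L_n\to0$ in probability for every distribution with $\mathbb E|Y|^p<\infty$. It is *strongly* universally consistent in $L_p$ if the convergence is almost sure.

The sequence satisfies *condition (S)* if, for every $\mu$ and every $\eta>0$,
$$\sum_iW_{n,i}(X)\,\mathbb I\{\rho(X_i,X)\le\eta\}\to1\quad\text{and}\quad\max_iW_{n,i}(X)\to0\qquad\text{in probability.}\tag{S}$$

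**Definition 2 (Parameters $\sigma_1$ and $\sigma_2$).** A *star* of a family $\mathcal K$ of kernels consists of a center $a$, a list of leaves $b_1,\dots,b_R$, and kernels $K^{(1)},\dots,K^{(R)}\in\mathcal K$ such that
$$K^{(r)}(b_r,a)>\sum_{s\ne r}K^{(r)}(b_r,b_s)\qquad\text{for all }r.$$
For a finite set $F\subseteq\mathcal X$, let $\sigma(\mathcal K,F)$ be the supremum of $R$ over stars centered outside $F$.

- **Stars of one kernel.** Define $\sigma_1=\inf_F\limsup_n\sigma(\{K_n\},F)$.
- **Stars of a block.** Let $\mathcal K_k=\{K_n:2^k\le n<2^{k+1}\}$, and define $\sigma_2=\inf_F\limsup_k\sigma(\mathcal K_k,F)$.

Clearly $\sigma_1\le\sigma_2$. Deleting leaves preserves a star, and if $R\ge2$ then no leaf equals the center. When $K$ is the indicator of the closed neighborhoods of a directed graph, a star is an independent set of vertices with a common out-neighbor.

We call $(K_n)$ *localized* if one of the following holds.

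- **(L)** There are $\delta_n\to0$ and $c<\infty$ such that $K_n(x,x')\le c\,K_n(x,x)\,\mathbb I\{\rho(x,x')\le\delta_n\}$.
- **(T)** $\mathcal X=\mathbb R^d$ and $K_n(x,x')=\kappa_n(x'-x)$, where each $\kappa_n$ vanishes at infinity.

We can now state the characterization.

**Theorem 3.** *Let $(K_n)$ be localized and let $1<p<\infty$. Then:*
$$\begin{aligned}(K_n)\text{ is weakly universally consistent in }L_p&\iff\text{(S) holds and }\sigma_1<\infty,\\ (K_n)\text{ is strongly universally consistent in }L_p&\iff\text{(S) holds and }\sigma_2<\infty.\end{aligned}$$

## 3 Examples and special cases

We postpone the proof and first look at what the two parameters say. The conditions in Theorem 3 do not involve $p$, which has the following consequence.

**Corollary 4 (One exponent suffices).** *If a localized sequence is strongly universally consistent in $L_p$ for one $p\in(1,\infty)$, then it is so for all of them. The same holds for weak consistency.*

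Together with Theorem 7 below, the characterization also limits the gap between the two notions.

**Corollary 5 (One logarithm suffices).** *If a localized sequence is weakly universally consistent in $L_p$, then $L_n\to0$ almost surely whenever $\mathbb E[|Y|^p\log(1+|Y|)]<\infty$.*

In the examples, (S) follows from a criterion proved in Appendix A.

**Proposition 6.** *Suppose that $K_n\le1$ and $K_n(x,x)\ge c>0$. Let $\alpha_n(Q)$ be the independence number of the directed graph on $Q$ with edges $\{(x,x'):K_n(x,x')\ge c\}$. Then (S) holds provided that, for every ball $Q$ and every $\eta>0$,*
$$\alpha_n(Q)/n\to0\qquad\text{and}\qquad\alpha_n(Q)\sup_{\rho(x,x')>\eta}K_n(x,x')\to0 .$$

### 3.1 Special kernels

Here $\mathcal X=\mathbb R^d$, and scalar bandwidths satisfy $h_n\to0$ and $nh_n^d\to\infty$.

**Unimodal kernels.** Let $K_n(x,x')=H_n(\|x'-x\|_n)$ with $H_n$ nonincreasing. Suppose that each block has a norm $|\cdot|$ with $|u|\le\|u\|_n\le c|u|$ for all $n$ in the block. Stone's cone argument then gives $\sigma_2\le(1+2c)^d$.

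To see this, center a star at $0$ and take two leaves with $0<|v|\le|u|$. Put $\hat u=u/|u|$ and $\hat v=v/|v|$. If $u$ uses $K_n$, then
$$\|u\|_n<\|u-v\|_n\le\|u\|_n-|v|\,(1-c|\hat u-\hat v|).$$
So the directions of the leaves are more than $1/c$ apart, and the bound follows by comparing volumes.

This gives strong universal consistency for $H(\|x'-x\|/h_n)$ whenever $H$ is nonincreasing, positive near $0$, and $t^dH(t)\to0$. It also covers the Gaussian kernel with coordinatewise bandwidths $n^{-\gamma_i}$, where $\gamma_i>0$ and $\sum_i\gamma_i<1$.

**Kernels with side lobes.** Let $d=1$ and $K_n(x,x')=\kappa((x'-x)/h_n)$, where $\kappa$ is continuous and positive exactly on $\{|u|<1\}\cup\{2<|u|<3\}$. A star of $K_n$ has boundedly many leaves in any interval of length $h_n/2$, so $\sigma_1<\infty$. The same count gives $\sigma_2<\infty$ if the bandwidths in each block are within a constant factor of each other.

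Suppose instead that a block contains bandwidths $g_1,\dots,g_R$ with $R\ge2$ and $g_{r+1}\le g_r/3$. The leaves $b_r=(2+g_R/g_1)g_r$ form a star centered at $0$, because $|b_s-b_r|/g_r$ lies in $[1,2]$ for $s>r$ and exceeds $3$ for $s<r$. Monotone bandwidths can do this with $R\to\infty$ along a sparse sequence of blocks. The estimate is then weakly but not strongly universally consistent.

For the Fejér kernel $\kappa(u)=(\sin u/u)^2$, the points $(r+\frac12)\pi h_n$ form arbitrarily large stars centered at $0$. Thus $\sigma_1=\infty$, and even weak universal consistency fails, whatever the bandwidths.

**One-sided windows.** Let $d=1$ and $K_n(x,x')=\mathbb I\{x\le x'\le x+h_n\}$. The window of the leftmost leaf contains the center, and hence every other leaf. So $\sigma_2=1$, and the estimate is strongly universally consistent.

Nevertheless, (2) fails. Consider an isolated cluster of $R$ atoms, each of mass $1/n$, in an interval of length $h_n$. Let $f$ indicate the rightmost atom. The window of the $r$-th atom from the right contains $r$ atoms, and it meets the sample with probability at least $1/2$. By symmetry, the left side of (2) is at least $\mathbb Ef(X)\sum_{r\le R}1/(2r)$. A single $\mu$ can contain such clusters with $R\to\infty$.

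**Partitions.** Let $K_n(x,x')$ indicate that $x$ and $x'$ share a cell of the $n$-th partition. Then $\sigma_1=1$, and (2) holds with $C=1$. Nested partitions have $\sigma_2=1$, and partitions of the line into intervals have $\sigma_2\le2$.

The grid of cubes of side $h_n=n^{-\gamma}$ in dimension $d\ge2$ has $\sigma_2=\infty$. In the first two coordinates, consider the cells $[0,h_n)\times[h_n,2h_n)$ for $N\le n<2N$. All of them contain $a=(0,h_N)$, and only the $n$-th contains $b_n=(h_{n+1},h_n)$. Hence (S) and (2) together do not imply strong universal consistency.

## 4 Main results

This section proves the two directions of Theorem 3.

### 4.1 Sufficiency

The positive result does not need localization.

**Theorem 7.** *Let $(K_n)$ satisfy (S) and $\sigma_1<\infty$, and let $\mathbb E|Y|^p<\infty$. Then $\mathbb EL_n\to0$. Moreover, $L_n\to0$ almost surely if either $\sigma_2<\infty$ or $\mathbb E[|Y|^p\log(1+|Y|)]<\infty$.*

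The proof rests on a deterministic lemma and a probabilistic one. Until the proof of Theorem 7, fix a countable family $\mathcal K$, a finite set $F$, and a finite $\sigma\ge\sigma(\mathcal K,F)$.

Given *sources* $a_1,\dots,a_s\notin F$ with values $f_1,\dots,f_s\ge0$, define
$$M(x;S)=\sup_{K\in\mathcal K}\ \max_{I\subseteq[s]}\ \frac{\sum_{i\in I}K(x,a_i)f_i}{\sum_{i\in I}K(x,a_i)+K(x,S)} .\tag{3}$$
This is the largest prediction that the sources can produce at $x$ when they compete with the points of $S$. It is at most $\max_if_i$, and it does not increase when points are added to $S$.

**Lemma 8 (Sources dominate few points).** *Let $S=(x_1,\dots,x_n)$ and $M_j=M(x_j;S_{-j})$. For all $\lambda>0$,*
$$|\{j:M_j>\lambda\}|\le\frac{8\sigma}{\lambda}\sum_if_i .$$
*Consequently, $\sum_jM_j^p\le c_p\,\sigma\sum_if_i^p$, where $c_p=2^{p+3}p/(p-1)$.*

*Proof.* Let $T=\{j:M_j>\lambda\}$. For each $j\in T$, pick a kernel $K^{(j)}$ and a set $I_j$ for which the ratio in (3) exceeds $\lambda$, and let $D_j>0$ be its denominator. For $j,l\in T$ put
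$$u_{ji}=\frac{K^{(j)}(x_j,a_i)\,\mathbb I\{i\in I_j\}}{D_j},\qquad v_{jl}=\frac{K^{(j)}(x_j,x_l)\,\mathbb I\{l\ne j\}}{D_j}.$$
Then $u_{ji}\le1$, $\sum_lv_{jl}\le1$, and $\sum_iu_{ji}f_i>\lambda$.

The first step is to find a fractional cover of $T$ that is tight on its support. By Brouwer's fixed point theorem, some $y\in[0,1]^T$ satisfies
$$y_l=\max\Big\{0,\ 1-\sum_jy_jv_{jl}\Big\}\qquad\text{for all }l\in T.$$
Summing $y_l+\sum_jy_jv_{jl}\ge1$ over $l$ gives $|T|\le2\sum_jy_j$. Also,
$$\sum_jy_jv_{jl}\le1\qquad\text{whenever }y_l>0.\tag{4}$$

The second step shows that this cover puts little load on each source. Fix $i$, and set $q_j=y_ju_{ji}\in[0,1]$ and $Q_i=\sum_jq_j$. Form a random set $J$ by including each $j\in T$ independently with probability $q_j/2$. Discard $j\in J$ if $\sum_{l\in J}v_{jl}\ge u_{ji}$. The remaining points, with their kernels, form a star centered at $a_i$, so there are at most $\sigma$ of them.

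If $q_j>0$, then by independence and Markov's inequality, $j$ is included and discarded with probability at most
$$\frac{q_j}{2}\cdot\frac{\sum_lv_{jl}q_l/2}{u_{ji}}=\frac{y_j}{4}\sum_lv_{jl}q_l .$$
By (4), these probabilities sum to at most $Q_i/4$. Hence $\sigma\ge Q_i/2-Q_i/4$, that is, $Q_i\le4\sigma$. Combining the two steps,
$$\lambda|T|\le2\sum_jy_j\sum_iu_{ji}f_i=2\sum_if_iQ_i\le8\sigma\sum_if_i .$$

For the second claim, note that setting to zero all values $f_i\le\lambda/2$ lowers each $M_j$ by at most $\lambda/2$. Thus $|\{j:M_j>\lambda\}|\le(16\sigma/\lambda)\sum_if_i\,\mathbb I\{f_i>\lambda/2\}$. Multiply by $p\lambda^{p-1}$ and integrate over $\lambda>0$. ∎

The next lemma converts a leave-one-out bound into an exponential moment. It is proved in Appendix A.

**Lemma 9.** *Let $\varphi(x;S)\in[0,B]$ be measurable, symmetric in $S$, and nonincreasing when points are added to $S$. Suppose that $\sum_j\varphi(x_j;S_{-j})\le A$ for every list $S$ of length at most $n$. Then $U=\int\varphi(x;X_1,\dots,X_n)\,\mu(dx)$ satisfies*
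$$\mathbb E\exp\Big(\frac{nU}{8B}\Big)\le e^{A/B}.$$

Together, the two lemmas control all kernels and all sample sizes of a block simultaneously. For a measurable $f:\mathcal X\times\mathbb R\to[0,\infty)$, write $f_i=f(X_i,Y_i)$ and $\mathbb Ef^p=\mathbb Ef_1^p$.

**Proposition 10 (Maximal inequality).** *Let $N\ge2$, let $f$ vanish on $F\times\mathbb R$, and put*
$$\Psi=\int\max_{N\le n<2N}\ \sup_{K\in\mathcal K}\left(\frac{\sum_{i\le n}K(x,X_i)f_i}{\sum_{i\le n}K(x,X_i)}\right)^p\mu(dx).$$
*There is a constant $C_p$, depending only on $p$, such that $\mathbb E\Psi\le C_p\,\sigma\,\mathbb Ef^p$ and, for all $z>0$,*
$$\mathbb P\bigg(\Psi>\frac{C_p}{N}\Big(\sigma\sum_{i<2N}f_i^p+z\Big)\bigg)\le2N\,\mathbb E\,e^{-z/f_1^p}.$$
*The exponential is read as $0$ when $f_1=0$.*

*Proof.* For $e\in\{0,1\}$, define $M^{(e)}$ by (3), taking as sources the points $X_i$ with $i<2N$ of parity $e$ and $f_i>0$. Let $S^{(e)}$ list the points $X_i$ with $i\le N$ of the other parity. This list has at least $N/3$ entries and is independent of the sources.

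Split the numerator in $\Psi$ by parity, and drop terms from the denominator. For every $n$ and $K$, the ratio is at most $M^{(0)}(x;S^{(0)})+M^{(1)}(x;S^{(1)})$. Here the set $I$ in (3) consists of the sources that have arrived by time $n$. Thus
$$\Psi\le2^{p-1}(U_0+U_1),\qquad U_e=\int M^{(e)}(x;S^{(e)})^p\,\mu(dx).$$

Condition on the observations of parity $e$. If there are no sources, then $U_e=0$. Otherwise, by Lemma 8, we may apply Lemma 9 to $\varphi=(M^{(e)})^p$ with $A=c_p\sigma\sum f_i^p$ and $B=\max f_i^p$, both taken over the sources. Conditionally, Jensen's and Markov's inequalities give
$$\mathbb EU_e\le\frac{24A}{N},\qquad\mathbb P\Big(U_e>\frac{24(A+z)}{N}\Big)\le e^{-z/B}\le\sum_{\text{sources}}e^{-z/f_i^p}.$$
Take expectations and add over $e$. ∎

For bounded responses we need one more consequence of Lemmas 8 and 9, also proved in Appendix A. Define the *influence* of the $i$-th of $n$ observations as
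$$w_i=\int\sup_{K\in\mathcal K}\frac{K(x,X_i)}{\sum_{l\le n}K(x,X_l)}\,\mu(dx).$$

**Lemma 11.** *Let $\Phi$ be a bounded function of $n\ge2$ observations. Suppose that for each $i$ there is a function $\Phi_i$ of the other observations with $|\Phi-\Phi_i|\le b\,w_i$. Then $\mathbb E(\Phi-\mathbb E\Phi)^4\le Cb^4(\log n)^4/n^2$, where $C$ depends only on $\sigma$, $F$ and $\mu$.*

*Proof of Theorem 7.* Choose $F$ and $\sigma$ with $\sigma(\{K_n\},F)\le\sigma$ for all large $n$. If $\sigma_2<\infty$, choose them so that $\sigma(\mathcal K_k,F)\le\sigma$ for all large $k$. Write $T_nf(x)=\sum_iW_{n,i}(x)f_i$.

**Domination.** We claim that there is $C=C(p,\sigma,F,\mu)$ such that every $f\ge0$ with $\mathbb Ef^p<\infty$ satisfies
$$\limsup_n\mathbb E\|T_nf\|_p^p\le C\,\mathbb Ef^p.\tag{5}$$
If $\sigma_2<\infty$ or $\mathbb E[f^p\log(1+f)]<\infty$, we also claim that
$$\limsup_n\|T_nf\|_p^p\le C\,\mathbb Ef^p\qquad\text{almost surely.}\tag{6}$$
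We may treat the parts of $f$ on and off $F\times\mathbb R$ separately.

Suppose that $f$ is supported on $F\times\mathbb R$. Almost surely, the only sampled points of $F$ are atoms of $\mu$. Observations at the same location have equal weights. Hence $(T_nf)^p\le\sum_a\bar f_a^{\,p}$, where $a$ ranges over the atoms in $F$ and $\bar f_a$ is the mean of the $f_i$ observed at $a$. By Jensen's inequality and the strong law, the expectation and the almost sure limit of this sum are at most $\sum_a\mathbb E[f^p\mid X=a]$. This is at most $\mathbb Ef^p/\min_a\mu(\{a\})$.

Now suppose that $f$ vanishes on $F\times\mathbb R$. Then (5) is Proposition 10 with $\mathcal K=\{K_n\}$ and $N=n$.

If $\sigma_2<\infty$, fix $\varepsilon>0$ and apply the proposition with $\mathcal K=\mathcal K_k$, $N=2^k$ and $z=\varepsilon2^k$. The failure probabilities are summable, because
$$\sum_k2^{k+1}\,\mathbb Ee^{-\varepsilon2^k/f_1^p}\le4\,\mathbb E\int_0^\infty e^{-\varepsilon t/f_1^p}\,dt=\frac{4\,\mathbb Ef^p}{\varepsilon}.$$
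The Borel–Cantelli lemma and the strong law bound the left side of (6) by $C_p(2\sigma\mathbb Ef^p+\varepsilon)$. Let $\varepsilon\to0$.

If instead $\mathbb E[f^p\log(1+f)]<\infty$, put $\tau_n=\varepsilon n/(3\log n)$. The moment assumption gives $\sum_{i\ge5}\mathbb P(f_i^p>\tau_{\lceil i/2\rceil})<\infty$. So, almost surely, $\max_{i<2n}f_i^p\le\tau_n$ for all large $n$. Apply the proposition to $f\,\mathbb I\{f^p\le\tau_n\}$ with $\mathcal K=\{K_n\}$, $N=n$ and $z=\varepsilon n$. The failure probability is at most $2n\cdot n^{-3}$, and (6) follows as before.

**Bounded responses.** Let $|Y|\le B$. Choose a bounded Lipschitz function $g$ with $\|m-g\|_2\le\varepsilon$, and decompose
$$m_n-m=T_n\big(Y-m(X)\big)+T_n(m-g)+(T_ng-g)+(g-m).$$
The expected squared $L_2$ norm of the first term is at most $4B^2\,\mathbb E\max_iW_{n,i}(X)$, which vanishes by (S). That of the third term also vanishes by (S). The second term is controlled by (5) with exponent $2$. Since $\varepsilon$ is arbitrary, $\Phi=\|m_n-m\|_1$ satisfies $\mathbb E\Phi\to0$.

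Deleting observation $i$, while keeping the kernel $K_n$, changes $m_n(x)$ by at most $2BW_{n,i}(x)$. Lemma 11 with $\mathcal K=\{K_n\}$ and the Borel–Cantelli lemma therefore give $\Phi\to0$ almost surely. As $L_n\le(2B)^{p-1}\Phi$, the error vanishes both in mean and almost surely.

**Unbounded responses.** Let $m'$ and $m_n'$ correspond to the response $Y\,\mathbb I\{|Y|\le B\}$, and let $f=|Y|\,\mathbb I\{|Y|>B\}$. Then
$$\|m_n-m\|_p\le\|m_n'-m'\|_p+\|T_nf\|_p+(\mathbb Ef^p)^{1/p}.$$
Apply the bounded case to the first term and (5) or (6) to the second. Then let $B\to\infty$ along the integers. ∎

### 4.2 Necessity

We treat (S) and the two parameters separately.

**Lemma 12.** *Weak universal consistency in $L_p$ implies (S).*

*Proof.* For bounded responses the error is bounded, so $\mathbb E\|m_n-m\|_2^2\to0$. If $Y$ is a uniform sign independent of $X$, this says that $\mathbb E\sum_iW_{n,i}(X)^2\to0$. This gives the second half of (S).

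Next let $Y=\mathbb I\{X\in Q\}$ for a ball $Q$ of radius $\eta/2$. On $Q$ we have $m=1$, and $m_n(x)$ is at most the total weight within distance $\eta$ of $x$. Countably many such balls cover $\mathcal X$, which gives the first half. ∎

To use large stars in a single distribution, we must keep them from interfering with each other. This is the only place where localization is needed. The proof is in Appendix A.

**Lemma 13 (Isolated stars).** *Let $(K_n)$ be localized with $\sigma_2=\infty$. Let integers $R_j\ge2$ and reals $\theta_j>0$ and $\Gamma_j\ge2$ be given, and set $N_0=1$. There are a point $z_0$, powers of two $N_j\ge\Gamma_jN_{j-1}$, and stars with the following properties. The $j$-th star has center $a_j$, leaves $b_1,\dots,b_{R_j}$, and kernels $K_{n_r}$ with $N_j\le n_r<2N_j$, and:*

1. *different stars share no point, and none contains $z_0$;*
2. *$\sum_r\sum_{s\ne r}K_{n_r}(b_r,b_s)/K_{n_r}(b_r,a_j)\le\theta_j$;*
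3. *$2N_jK_{n_r}(b_r,z)\le K_{n_r}(b_r,a_j)$ whenever $z$ is $z_0$ or a point of an earlier star.*

*If $\sigma_1=\infty$, the indices $n_r$ within each star can be taken equal.*

**Lemma 14.** *Let $(K_n)$ be localized with $\sigma_2=\infty$. There is a noiseless distribution with $\mathbb E|Y|^p<\infty$ for which $\limsup_nL_n=\infty$ almost surely. If $\sigma_1=\infty$, it can be chosen so that $L_n\to\infty$ almost surely along a deterministic subsequence.*

*Proof.* We put a large response at each center, and use so many leaves that one of them escapes the sample. Apply Lemma 13 with
$$\lambda_j=4^j,\qquad R_j=\lceil2^je^{4\lambda_j}\rceil,\qquad\theta_j=\frac{2^{-j}}{2\lambda_j},\qquad\Gamma_j=2^j(j+R_j\lambda_j).$$
Give $a_j$ mass $j/N_j$ and response $y_j=(2^{-j}N_j/j)^{1/p}$. Give each leaf of the $j$-th star mass $\lambda_j/N_j$ and response $0$. Coinciding leaves are treated as separate mixture components.

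The $j$-th star has total mass at most $2^{-j}/N_{j-1}$. Put the remaining mass on $z_0$, with response $0$. Then $Y$ is a function of $X$, and $\mathbb E|Y|^p=\sum_j2^{-j}=1$.

Fix $j$, and let $Z_s$ count the draws of leaf $s$ among the first $2N_j$ observations. Consider four events.

- *No later star is sampled among the first $2N_j$ observations.* This fails with probability at most $2N_j\sum_{i>j}2^{-i}/N_{i-1}\le2^{1-j}$.
- *The center $a_j$ is sampled among the first $N_j$ observations.* This fails with probability at most $e^{-j}$.
- *For every $r$, we have $\sum_{s\ne r}Z_sK_{n_r}(b_r,b_s)\le K_{n_r}(b_r,a_j)$.* By property 2 and Markov's inequality, this fails with probability at most $2\lambda_j\theta_j=2^{-j}$.
- *Some leaf has $Z_r=0$.* Each event $\{Z_r=0\}$ has probability $(1-\lambda_j/N_j)^{2N_j}\ge e^{-4\lambda_j}$, and any two of them are negatively correlated. By Chebyshev's inequality, this fails with probability at most $e^{4\lambda_j}/R_j\le2^{-j}$.

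Almost surely, all four events occur for all large $j$. When they do, take $r$ with $Z_r=0$ and consider the prediction at $b_r$ at time $n_r$. The other leaves contribute at most $K_{n_r}(b_r,a_j)$ to the denominator. By property 3, so do $z_0$ and the earlier stars together. The center has been sampled and all responses are nonnegative, so $m_{n_r}(b_r)\ge y_j/3$. Since $m(b_r)=0$,
$$L_{n_r}\ge\frac{\lambda_j}{N_j}\Big(\frac{y_j}{3}\Big)^p=\frac{2^j}{3^pj}\to\infty .$$
If $\sigma_1=\infty$, the time $n_r$ does not depend on $r$, so it is deterministic. ∎

Theorem 3 follows from Theorem 7 and Lemmas 12 and 14.

## 5 Discussion

We close with the limits of the characterization and one extension.

Our results concern $1<p<\infty$. At $p=1$, Lemma 8 gives only a weak-type bound, and the one-sided window shows that finite stars do not imply (2). We leave the characterization of strong universal consistency in $L_1$ open.

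Sufficiency holds for all kernels, but our proof of necessity needs localization. Without it, the bulk of the distribution may outweigh the center of every large star. A condition valid in that generality would presumably have to account for this background.

The characterization also concerns weights of the form (1), with kernels fixed in advance. Proposition 10 reaches further, because its supremum lies inside the integral. Each test point may therefore select its kernel after seeing all the data. Appendix B applies this to adaptive nearest neighbor rules. A necessary and sufficient condition for arbitrary data-dependent weights remains open.

## Appendix A. Missing proofs

*Proof of Proposition 6.* Bressan et al. (2026) prove the following. If a directed graph has a measurable edge relation, independence number $\alpha$, and closed out-neighborhoods $N[x]$, then every distribution $\nu$ satisfies
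$$\nu\{x:\nu(N[x])\le\lambda\}\le2\lambda\alpha .$$

Fix $\theta\in(0,1/2)$ and a ball $Q$ with $\mu(Q)\ge1-\theta$, and write $\alpha_n=\alpha_n(Q)$. Apply the bound to $\mu$ conditioned on $Q$. Outside a set of mass $3\theta$, we get $\mu(N[x])\ge\theta/\alpha_n$.

For such $x$, the number of sample points in $N[x]$ is binomial with mean at least $\theta n/\alpha_n\to\infty$. So the denominator in (1) is at least $c\theta n/(2\alpha_n)$ with probability tending to one, uniformly in $x$. On this event, every weight is at most $2\alpha_n/(c\theta n)$. The total weight beyond distance $\eta$ is at most $(2\alpha_n/(c\theta))\sup_{\rho>\eta}K_n$. Both bounds vanish, and $\theta$ is arbitrary. ∎

*Proof of Lemma 9.* We use the forward and backward martingales of Aden-Ali et al. (2023). By scaling, assume $B=1$. Put
$$\xi_t=\varphi(X_t;X_1,\dots,X_{t-1}),\qquad U_t=\int\varphi(x;X_1,\dots,X_{t-1})\,\mu(dx).$$
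All sums below range over $n/2<t\le n$.

Since $e^{-\xi}\le1-\xi/2$ on $[0,1]$, we have $\mathbb E[e^{-\xi_t}\mid X_1,\dots,X_{t-1}]\le e^{-U_t/2}$. Therefore
$$\mathbb E\exp\Big(\sum_tU_t/2-\sum_t\xi_t\Big)\le1 .$$

Let $\mathcal G_t$ be the $\sigma$-field of events invariant under permutations of $X_1,\dots,X_t$. By exchangeability, $\mathbb E[\xi_t\mid\mathcal G_t]\le A/t$. Since $e^\xi\le1+2\xi$ on $[0,1]$, this gives $\mathbb E[e^{\xi_t}\mid\mathcal G_t]\le e^{2A/t}$. The variables $\xi_{t+1},\dots,\xi_n$ are $\mathcal G_t$-measurable. Conditioning successively, starting from the smallest $t$, and using $\sum_t1/t\le1$, we get
$$\mathbb E\exp\Big(\sum_t\xi_t\Big)\le e^{2A}.$$

By Cauchy–Schwarz, $\mathbb E\exp(\sum_tU_t/4)\le e^A$. Monotonicity gives $U_t\ge U$, so $\sum_tU_t\ge nU/2$. ∎

*Proof of Lemma 11.* We first show that $\mathbb Ew_1^4=O((\log n)^4/n^4)$. Condition on $X_1=a$.

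If $a\notin F$, use (3) with the single source $a$ of value $1$, so that $w_1=\int M(x;X_2,\dots,X_n)\,\mu(dx)$. By Lemma 8, every list of length at most $n$ satisfies
$$\sum_jM_j\le\int_0^1\min\{n,8\sigma/\lambda\}\,d\lambda\le1+8\sigma\log n=:A.$$
Lemma 9 gives $\mathbb P\big(w_1>8(A+z)/(n-1)\mid X_1=a\big)\le e^{-z}$ for all $z>0$, which implies the moment bound.

If $a\in F$, we may assume that $a$ is an atom. Then $w_1\le1/(1+Z)$ with $Z\sim\mathrm{Bin}(n-1,\mu(\{a\}))$, and $\mathbb E(1+Z)^{-4}=O(n^{-4})$.

Now let $\mathbb E_i$ denote expectation given the first $i$ observations, and let $\Delta_i=\mathbb E_i\Phi-\mathbb E_{i-1}\Phi$. Since $\mathbb E_i\Phi_i=\mathbb E_{i-1}\Phi_i$, we have $\Delta_i=(\mathbb E_i-\mathbb E_{i-1})(\Phi-\Phi_i)$. Hence $\mathbb E\Delta_i^4\le16b^4\,\mathbb Ew_1^4$. Burkholder's inequality, with an absolute constant $C'$, and Cauchy–Schwarz give
$$\mathbb E(\Phi-\mathbb E\Phi)^4\le C'\,\mathbb E\Big(\sum_i\Delta_i^2\Big)^2\le C'n\sum_i\mathbb E\Delta_i^4\le16\,C'b^4n^2\,\mathbb Ew_1^4 .\qquad∎$$

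*Proof of Lemma 13.* We construct the stars one at a time. At each step it suffices to find arbitrarily large stars, in arbitrarily late blocks, that satisfy properties 1 and 3. Indeed, take such a star with $R'$ leaves and keep a uniformly random set of $R_j$ of them. The expected sum in property 2 is at most $R_j(R_j-1)/(R'-1)$, which is below $\theta_j$ when $R'$ is large.

Under (T), take any $z_0$. Since $\sigma_2=\infty$, there are arbitrarily large stars in arbitrarily late blocks. Translating one far enough gives properties 1 and 3, because it uses finitely many kernels and each vanishes at infinity.

Under (L), the definition of $\sigma_2=\infty$ gives a sequence of stars with distinct centers whose sizes and blocks tend to infinity. Their diameters tend to zero, since each leaf gives positive weight to its center. After passing to a subsequence, either the centers have no accumulation point, or they converge to a point $a^*$ different from all of them.

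In the second case, delete the leaves equal to $a^*$. This removes fewer than $c+1$ leaves from each star. Indeed, if $t$ leaves coincide at $b$, the kernel $K$ of one of them satisfies $(t-1)K(b,b)<K(b,a)\le cK(b,b)$.

In both cases, each point $z$ of these stars is at distance bounded away from zero from all sufficiently late stars. As $\delta_n\to0$, the leaves of those late stars give $z$ weight zero. Let $z_0$ be the first center, and at each step choose a sufficiently late star of the sequence.

If $\sigma_1=\infty$, run the same argument with stars of a single kernel. ∎

## Appendix B. Extension to data-dependent neighborhoods

Let $\mathcal X=\mathbb R^d$ with any norm. Fix integers $k_n\to\infty$ and reals $\delta_n\in(0,1)$ with $\delta_n\to0$. Let $r_n(x)$ be the larger of $\delta_n$ and the distance from $x$ to its $\lceil\delta_nn\rceil$-th nearest sample point.

Let $\mathcal B_n(x)$ be the family of closed balls centered at $x$ that have radius at most $r_n(x)$ and contain at least $k_n$ sample points. Write $\bar Y_n(Q)$ for the mean response in a ball $Q$.

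**Theorem 15.** *If $\mathbb E|Y|^p<\infty$, then, with the supremum over an empty family read as $0$,*
$$\int\sup_{Q\in\mathcal B_n(x)}|\bar Y_n(Q)-m(x)|^p\,\mu(dx)\to0\qquad\text{almost surely.}$$

*Proof.* Let $\mathcal K$ consist of the kernels $\mathbb I\{\|x-x'\|\le r\}$ with rational $r>0$. These kernels realize every intersection of the sample with a closed ball centered at $x$. By Section 3.1, $\sigma(\mathcal K,\emptyset)\le3^d$. Use $\mathcal K$ in every block in the proof of (6). For $f\ge0$ with $\mathbb Ef^p<\infty$, we obtain
$$\limsup_n\int\sup_Q\bar f_n(Q)^p\,\mu(dx)\le C\,\mathbb Ef^p\qquad\text{almost surely,}\tag{7}$$
where $Q$ ranges over all closed balls centered at $x$, and $\bar f_n(Q)$ is the mean of the $f_i$ in $Q$.

Truncate $Y$, and approximate the regression function of the truncated response by a bounded Lipschitz function $g$. This gives $Y=g(X)+\zeta+f(X,Y)$, where $|\zeta|\le b$ for some finite $b$, $\mathbb E[\zeta\mid X]=0$, and $\mathbb E|f|^p$ is as small as we wish. Also $\|m-g\|_p^p\le\mathbb E|f|^p$.

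The contribution of $f$ is controlled by (7). For each $x$ in the support of $\mu$, we have $r_n(x)\to0$ almost surely. By Fubini's theorem and dominated convergence, the deviation of the averages of $g$ from $g(x)$ therefore contributes nothing in the limit.

Since $\zeta$ is bounded, it remains to show that
$$\Phi=\int\sup_Q\frac{\big|\sum_{i\le n:\,X_i\in Q}\zeta_i\big|}{\max\{N_n(Q),k_n\}}\,\mu(dx)\to0\qquad\text{almost surely,}$$
where $N_n(Q)$ counts the sample points in $Q$. Deleting an observation in $Q$ changes the ratio by at most $2b/N_n(Q)$. So Lemma 11 gives $\Phi-\mathbb E\Phi\to0$ almost surely.

To bound the mean, fix $x$ and condition on the $X_i$. Let $s_l$ be the sum of the first $l$ variables $\zeta_i$ in order of distance from $x$. Apply Doob's inequality to the ranges $l\le k_n$ and $2^{t-1}k_n<l\le2^tk_n$ for $t\ge1$. This gives
$$\mathbb E\max_l\frac{s_l^2}{\max\{l,k_n\}^2}\le\frac{4b^2}{k_n}+\sum_{t\ge1}\frac{4b^2\,2^tk_n}{(2^{t-1}k_n)^2}=\frac{20b^2}{k_n}.$$
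Hence $\mathbb E\Phi\to0$. ∎

In particular, consider the rule that averages the $k$ nearest neighbors of $x$, together with any points tied with the $k$-th. It is strongly universally consistent in $L_p$ for every measurable choice of $k\in[k_n,\delta_nn]$ as a function of $x$ and of the labeled sample. The condition $k_n/\log n\to\infty$ is not needed.
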